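# On the Gap Between Second-Moment Stability under Martingale Parameters and Stability under Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper compares two worst-case rates of a discrete-time linear system whose coefficient matrix is a polynomial of degree at most $d$ in a simplex-valued parameter. One is the root-mean-square rate over all martingale parameters. The other is the joint spectral radius, which covers all parameter sequences. The second is shown to be at most $2d+1$ times the first, and no smaller factor is valid for all state dimensions and all numbers of vertices. For two vertices, the best factor is $d+\sqrt{d^2+1}$. For matrix polytopes ($d=1$), we also determine, for every number of vertices, the best bound on the joint spectral radius implied by an affine Lyapunov matrix for the frozen system. Such Lyapunov matrices are shown to overestimate the martingale rate by arbitrarily large factors as the system size grows.

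**Index Terms**—Stochastic dynamics, martingales, joint spectral radius, parameter-dependent Lyapunov matrices, LMIs.

## I. Introduction

An uncertain parameter is usually modeled either as an unknown constant or as a sequence that may change arbitrarily. A parameter obtained by sequential estimation suggests a third model, because the posterior probabilities of finitely many hypotheses form a martingale in a simplex. Such a martingale converges almost surely, and its squared increments have a finite expected sum. One might therefore expect it to affect stability much as a constant does. This paper shows that, in the second moment, it is always within a universal factor of arbitrary switching.

The two deterministic models have been studied extensively; see [2] for a survey of their complexity. Constant polytopic uncertainty is commonly treated with affine Lyapunov matrices and linear matrix inequalities (LMIs) containing auxiliary variables [3], [4]. Arbitrary variation is governed by the joint spectral radius [5], [6]. Its certificates with several Lyapunov matrices impose inequalities on transitions between vertices [7], [8]. Deterministic bounds on the speed of variation give an intermediate model [9].

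The closest earlier work is that of Hosoe and Hagiwara [1], who introduced polytopic martingale parameters as an application of their general stability theory. They proved that a standard LMI for constant uncertainty also guarantees second-moment exponential stability for every such martingale [1, Theorem 5]. They observed that this LMI does not guarantee stability under arbitrary variation [1, Remark 3]. This raises a question not treated there: *how unstable under switching can a system be if no martingale destabilizes it?* To our knowledge, no dimension-free bound has been published, either for this property or for the LMI of [1].

This paper has three aims:

1. to answer the question with the best universal constant, for polynomial as well as affine parameter dependence;
2. to find the best constant for a scalar parameter;
3. to determine what the Lyapunov inequalities of [1] imply about switching, and whether they are necessary up to a constant factor.

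For matrix polytopes, the first two constants are $3$ and $1+\sqrt2$.

Section II defines the two rates, and Section III proves the relations between them. Section IV concerns affine Lyapunov matrices. Section V gives two applications.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $e_i$ is a standard basis vector, and $\mathbf 1$ is the vector of ones. Inequalities are entrywise for vectors and in the semidefinite order for symmetric matrices. We write $\mathrm{He}(X)=X+X^T$ and, for an integer $Z\ge2$,
$$\Delta=\{\theta\in\mathbf R^Z:\ \theta\ge0,\ \mathbf 1^T\theta=1\}.$$

## II. Linear Systems with Martingale Parameters and Their Convergence Rates

### A. Systems and Stability Notions

Consider the system
$$x_{k+1}=A(\xi_k)x_k,\qquad x_k\in\mathbf R^n. \tag{1}$$

**Assumption 1.** The process $\xi=(\xi_k)_{k\in\mathbf Z}$ takes values in $\Delta$, and $E[\xi_{k+1}\mid\xi_k,\xi_{k-1},\dots]=\xi_k$ almost surely (a.s.) for every $k$.

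**Assumption 2.** The entries of $A(\theta)$ are real polynomials of total degree at most $d$, where $d\ge1$.

For $d=1$ we have $A(\theta)=\sum_i\theta_iA^{(i)}$ on $\Delta$, with $A^{(i)}=A(e_i)$. This is the setting of [1, Section V-C]. Processes are identified with their laws.

**Definition 1.** For a given $\xi$, a number $\lambda>0$ is a *second-moment rate* of (1) if there is $C>0$ such that
$$E\big[\|x_k\|^2\mid\xi_{k_0-1},\xi_{k_0-2},\dots\big]\le C\lambda^{2(k-k_0)}\|x_{k_0}\|^2\quad\text{a.s.} \tag{2}$$
for all $k\ge k_0$ and all deterministic $x_{k_0}$. The system is *robustly stable* if it has a second-moment rate below $1$ for each $\xi$ satisfying Assumption 1. Here $C$ and $\lambda$ may depend on $\xi$.

### B. Preliminaries about Worst-Case Second Moments

Put $V_0(\theta,x)=\|x\|^2$ and, for $N\ge1$,
$$V_N(\theta,x)=\sup E\|A(\eta_N)\cdots A(\eta_1)x\|^2,$$
where the supremum is over all $\Delta$-valued martingales $(\eta_1,\dots,\eta_N)$ with $E\eta_1=\theta$. Further, put
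$$v_N(x)=\sup_{\theta\in\Delta}V_N(\theta,x),\qquad m_N=\sup_{\|x\|=1}v_N(x).$$
These quantities are finite because $A$ is bounded on $\Delta$. Concave value functions of this kind are a classical tool for extremal martingale problems [10], [11].

**Lemma 1.** Under Assumption 2:

- (a) $V_N(\theta,\cdot)^{1/2}$ is a seminorm;
- (b) $V_N(\cdot,x)$ is nonnegative and concave;
- (c) $V_N(\theta,A(\theta)x)\le V_{N+1}(\theta,x)$;
- (d) $m_{N+L}\le m_Nm_L$.

*Proof.* Part (a) holds because a finite-valued supremum of seminorms is a seminorm. The martingale conditions $E[(\eta_{k+1}-\eta_k)f(\eta_1,\dots,\eta_k)]=0$, with $f$ bounded and measurable, are linear in the law. Mixtures of martingale laws are therefore martingale laws, which gives (b). For (c), place the constant $\theta$ in front of a martingale with mean $\theta$. For (d), condition on the first $N$ parameters. The conditional law of the remaining $L$ parameters is a.s. a martingale law. ∎

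### C. Worst-Case Rates

**Definition 2.** The *martingale rate* and the *joint spectral radius* are
$$\rho_{\rm M}=\lim_{N\to\infty}m_N^{1/(2N)},\qquad
\rho_{\rm J}=\lim_{N\to\infty}\ \max_{\sigma_1,\dots,\sigma_N\in\Delta}\|A(\sigma_N)\cdots A(\sigma_1)\|^{1/N}.$$

By submultiplicativity, both limits exist and equal the infima over $N$. Clearly $\rho_{\rm M}\le\rho_{\rm J}$. For $d=1$, convexity shows that $\rho_{\rm J}$ is the joint spectral radius of the vertex matrices.

**Lemma 2.** Let Assumption 2 hold. Every $\lambda>\rho_{\rm M}$ is a second-moment rate for every $\xi$ satisfying Assumption 1. There is one such $\xi$ for which no $\lambda<\rho_{\rm M}$ is a second-moment rate. In particular, (1) is robustly stable if and only if $\rho_{\rm M}<1$.

*Proof.* The left side of (2) is a.s. at most $m_{k-k_0}\|x_{k_0}\|^2$, which proves the first assertion.

For the second, we may assume $\rho_{\rm M}>0$. For each $N$, choose a unit vector and a martingale of length $N$ giving a second moment of at least $\rho_{\rm M}^{2N}/2$. Extend this martingale by holding it constant before time $1$ and after time $N$. Mix the resulting laws with weights $6/(\pi N)^2$. The mixture satisfies Assumption 1 and
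$$\sup_{\|x_1\|=1}E\|x_{N+1}\|^2\ge\frac{3\rho_{\rm M}^{2N}}{(\pi N)^2}\qquad(N\ge1).$$
Taking expectations in (2) now excludes $\lambda<\rho_{\rm M}$. ∎

The upper bounds of [1] come from the inequality
$$A(\theta)^TR(\theta)A(\theta)\le\lambda^2R(\theta)\quad(\theta\in\Delta),\qquad R(\theta)=\sum_i\theta_iR^{(i)},\quad R^{(i)}>0. \tag{3}$$
We recall their argument, which applies to every $d$.

**Lemma 3** ([1])**.** Under Assumption 2, if (3) holds with $\lambda>0$, then $\rho_{\rm M}\le\lambda$.

*Proof.* The state $x_{k+1}$ is determined by the parameters up to time $k$, and $R$ is affine. Hence
$$E[x_{k+1}^TR(\xi_{k+1})x_{k+1}]=E[x_{k+1}^TR(\xi_k)x_{k+1}]\le\lambda^2E[x_k^TR(\xi_k)x_k].$$
Iterate, and use that $R$ is bounded and uniformly positive definite on $\Delta$. ∎

## III. Relations of Convergence Rates

### A. Relation for General Simplices

We first show that one arbitrary switch can be exchanged for one martingale step at a fixed cost.

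**Theorem 1.** Let Assumption 2 hold. For all $N$, $x$ and $\sigma_1,\dots,\sigma_N\in\Delta$,
$$\|A(\sigma_N)\cdots A(\sigma_1)x\|^2\le(2d+1)^{2N}v_N(x). \tag{4}$$
Consequently,
$$\rho_{\rm M}\le\rho_{\rm J}\le(2d+1)\rho_{\rm M}.$$

*Proof.* Fix $N\ge0$, a vector $x$, and $\theta,\sigma\in\Delta$. By Lemma 1(a) and the Hahn–Banach theorem, there is $y\in\mathbf R^n$ such that
$$(y^Tx')^2\le V_N(\theta,x')\qquad(x'\in\mathbf R^n),$$
with equality at $x'=A(\sigma)x$. For $r\in[0,1]$, put
$$\theta(r)=r\theta+(1-r)\sigma,\qquad q(r)=y^TA(\theta(r))x.$$
The polynomial $q$ has degree at most $d$. By Lemma 1(b) and (c),
$$rq(r)^2\le rV_N\big(\theta,A(\theta(r))x\big)\le V_N\big(\theta(r),A(\theta(r))x\big)\le v_{N+1}(x).$$
Thus $f(s)=sq(s^2)$ has degree at most $2d+1$ and satisfies $|f|\le v_{N+1}(x)^{1/2}$ on $[-1,1]$.

Bernstein's inequality [12] gives $|f'(0)|\le\nu\max_{[-1,1]}|f|$ for every real polynomial of degree at most $\nu$. Here $f'(0)^2=q(0)^2=V_N(\theta,A(\sigma)x)$. Taking the supremum over $\theta$, we obtain
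$$v_N(A(\sigma)x)\le(2d+1)^2v_{N+1}(x).$$
Starting from $v_0=\|\cdot\|^2$ and applying this inequality $N$ times proves (4). ∎

**Remark 1.** The proof uses only that $\Delta$ is compact and convex. Theorem 1 therefore holds for every compact convex parameter set in a Euclidean space.

### B. Relation for a Scalar Parameter

For $Z=2$, identify $\theta=(1-t,t)^T$ with $t\in[0,1]$. The constant can then be improved by keeping track of how $V_N$ depends on $t$. For $u,z\in\mathbf R^2$, define
$$W_u(t)=(1-t)u_1^2+tu_2^2,\qquad K_z(t)=\frac{z_1^2}{1-t}+\frac{z_2^2}{t}.$$
The Cauchy–Schwarz inequality gives
$$(z^Tu)^2\le K_z(t)W_u(t)\qquad(0<t<1). \tag{5}$$

The next lemma takes the place of Bernstein's inequality. The comparison polynomial in its proof is of the classical Bernstein–Szegő type [13].

**Lemma 4.** Let $\gamma=d+\sqrt{d^2+1}$. For every $z\in(0,\infty)^2$ and $\tau\in[0,1]$, there is $z'\in(0,\infty)^2$ with $\|z'\|\le\gamma\|z\|$ and the following property. If $u\ge0$ and a real polynomial $q$ of degree at most $d$ satisfy $q^2\le K_zW_u$ on $(0,1)$, then $|q(\tau)|\le z'^Tu$.

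*Proof.* By symmetry, assume $\tau\le1/2$. The vector $z'$ constructed below does not depend on $u$ or $q$. We may therefore assume $u>0$, increasing $u$ and passing to the limit if necessary. Put
$$a=u_1z_2,\qquad b=u_2z_1,\qquad c=z^Tu,\qquad h(t)=a(1-t)-bt.$$
Expansion gives
$$K_z(t)W_u(t)=c^2+\frac{h(t)^2}{t(1-t)}. \tag{6}$$

*Step 1.* We prove that
$$h(\tau)\ge0\quad\Longrightarrow\quad|q(\tau)|\le c+2d\,h(\tau). \tag{7}$$
Write $t=\sin^2\phi$ with $0<\phi<\pi/2$, and define $\omega\in(0,\pi)$ by
$$c\cot\omega=a\cot\phi-b\tan\phi=\frac{2h(t)}{\sin2\phi}.$$
Then $\omega$ increases strictly from $0$ to $\pi$, and $(K_zW_u)^{1/2}=c/\sin\omega$ by (6). With the Chebyshev polynomials $T_d$ and $U_{d-1}$, the function
$$Q(t)=\frac{c\sin(2d\phi+\omega)}{\sin\omega}=c\,T_d(1-2t)+2h(t)U_{d-1}(1-2t)$$
is a polynomial of degree at most $d$.

The phase $2d\phi+\omega$ increases from $0$ to $(d+1)\pi$. Let $t_0<\dots<t_d$ be the points at which it equals $(j+\frac12)\pi$, $j=0,\dots,d$. At these points, $|q(t_j)|\le(-1)^jQ(t_j)$.

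Suppose $\tau\le t_0$. The Lagrange basis polynomials $L_j$ for these nodes satisfy $(-1)^jL_j(\tau)\ge0$. Therefore
$$|q(\tau)|\le\sum_jL_j(\tau)Q(t_j)=Q(\tau).$$
Since $|T_d|\le1$ and $|U_{d-1}|\le d$ on $[-1,1]$, this gives (7).

Suppose instead that $\tau>t_0$ and $h(\tau)\ge0$. At $t=\tau$, the angle $\psi=\pi/2-\omega$ lies in $[0,\pi/2)$ and satisfies $\psi<2d\phi$. Also $\phi\le\pi/4$. Hence
$$\tan\frac\psi2\le\frac{2\psi}\pi\le\frac{4d\phi}\pi\le d\sin2\phi.$$
It follows that
$$|q(\tau)|-c\le c(\sec\psi-1)=c\tan\psi\tan\frac\psi2=\frac{2h(\tau)}{\sin2\phi}\tan\frac\psi2\le2d\,h(\tau),$$
which proves (7).

*Step 2.* If $h(\tau)<0$, then $|h(\tau)|\le b\tau$, so (6) gives
$$q(\tau)^2\le c^2+2b^2\tau. \tag{8}$$
We now choose $z'$ in two cases.

If $z_1\le2dz_2$, then $b\le2dc$, and the right side of (8) is at most $(c+2db\tau)^2$. Whatever the sign of $h(\tau)$, we obtain
$$|q(\tau)|\le c+2d\big((1-\tau)a+\tau b\big)=z'^Tu,$$
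where
$$z'=\big((1-\tau)F+\tau F^T\big)z,\qquad F=\begin{bmatrix}1&2d\\0&1\end{bmatrix}.$$
Since $\|F\|=\gamma$, we have $\|z'\|\le\gamma\|z\|$.

If $z_1>2dz_2$, then (7) and (8) give
$$|q(\tau)|\le c+2da+b\le z'^Tu,\qquad z'=(2z_1,\ z_1+z_2)^T.$$
Here $\|z'\|^2\le(3+\sqrt5)\|z\|^2$, and $3+\sqrt5<(1+\sqrt2)^2\le\gamma^2$. ∎

**Theorem 2.** Let Assumption 2 hold with $Z=2$. Then
$$\rho_{\rm J}\le\big(d+\sqrt{d^2+1}\big)\rho_{\rm M}.$$

*Proof.* Fix $\sigma_1,\dots,\sigma_N\in[0,1]$ and a unit vector $y_0$. Put $y_{j+1}=A(\sigma_{N-j})^Ty_j$. Let $z^{(0)}=(1/2,1/2)^T$, and obtain $z^{(j+1)}$ from $z^{(j)}$ by Lemma 4 with $\tau=\sigma_{N-j}$. We show by induction that, for $0\le j\le N$,
$$(y_j^Tx)^2\le K_{z^{(j)}}(t)V_j(t,x)\qquad(x\in\mathbf R^n,\ 0<t<1). \tag{9}$$
For $j=0$, this follows from $K_{z^{(0)}}\ge1$.

Assume (9) for some $j<N$, and fix $x$ and $t$. The concave function $V_{j+1}(\cdot,x)$ has an affine majorant on $[0,1]$ touching it at the interior point $t$. This majorant is nonnegative, so it equals $W_u$ for some $u\ge0$. For $q(s)=y_j^TA(s)x$, the induction hypothesis and Lemma 1(c) give
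$$q(s)^2\le K_{z^{(j)}}(s)V_j(s,A(s)x)\le K_{z^{(j)}}(s)W_u(s)\qquad(0<s<1).$$
By Lemma 4 and (5),
$$(y_{j+1}^Tx)^2=q(\sigma_{N-j})^2\le K_{z^{(j+1)}}(t)W_u(t)=K_{z^{(j+1)}}(t)V_{j+1}(t,x).$$
This establishes (9).

Finally, $K_{z^{(N)}}(1/2)=2\|z^{(N)}\|^2\le\gamma^{2N}$, with $\gamma$ as in Lemma 4. Since $y_0$ was arbitrary,
$$\|A(\sigma_N)\cdots A(\sigma_1)x\|^2\le\gamma^{2N}V_N(1/2,x).$$
The assertion follows from Definition 2. ∎

### C. Optimality of the Constants

Let $\gamma_{Z,d}$ be the positive root of
$$\gamma^Z=1+2d(\gamma+\gamma^2+\dots+\gamma^{Z-1}). \tag{10}$$
Division by $\gamma^Z$ shows that this root is unique and exceeds $2d$. Multiplication by $\gamma-1$ gives
$$2d+1-\gamma=\big((2d-1)\gamma+1\big)\gamma^{-Z}.$$
Thus $\gamma_{Z,d}<2d+1$, and $\gamma_{Z,d}\to2d+1$ exponentially fast as $Z\to\infty$. Also, $\gamma_{2,d}=d+\sqrt{d^2+1}$. For $d=1$, the first values are as follows.

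| $Z$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\gamma_{Z,1}$ | 2.414 | 2.831 | 2.948 | 2.983 |

**Theorem 3.** For every $Z\ge2$ and $d\ge1$, there is a system satisfying Assumption 2 with $n=Z^2$, $\rho_{\rm M}=1$ and $\rho_{\rm J}\ge\gamma_{Z,d}$. Hence the constant in Theorem 1 is the smallest one independent of $n$ and $Z$, and that in Theorem 2 is the smallest one independent of $n$.

The construction borrows the two reflections of Grover's search iteration and of amplitude amplification [14], [15].

*Proof.* Put
$$H(\theta)=I-2\,\mathbf 1\theta^T,\qquad D_i=I-2e_ie_i^T.$$
Divide the state into blocks $x^1,\dots,x^Z\in\mathbf R^Z$, with indices modulo $Z$, and define
$$(A(\theta)x)^{i+1}=(H(\theta)D_i)^dx^i. \tag{11}$$

*Switching.* Let
$$M_i=H(e_i)D_i=I+2(\mathbf 1-e_i)e_i^T. \tag{12}$$
Then $M_i^d=I+2d(\mathbf 1-e_i)e_i^T$. Multiplying a row vector by $M_i^d$ adds to its $i$th entry $2d$ times the sum of the other entries.

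Start with $z^T=(\gamma^{Z-1},\dots,\gamma,1)$, where $\gamma=\gamma_{Z,d}$, and multiply successively by $M_Z^d,\dots,M_1^d$. At each stage, the entries are a rearranged geometric progression with ratio $\gamma$, and the smallest entry is modified. By (10), it is multiplied by $\gamma^Z$. Therefore
$$z^TM_Z^d\cdots M_1^d=\gamma^Zz^T.$$
The product $A(e_Z)\cdots A(e_1)$ acts on the first block as $M_Z^d\cdots M_1^d$. Hence $\rho_{\rm J}\ge\gamma$.

*Martingales.* Fix $\lambda>1$. Put $\delta=(\lambda^2-1)/2$ and $P^{(i)}=e_ie_i^T+\varepsilon I$. For $x\in\mathbf R^Z$ and $v\in\mathbf R$, define
$$J_i(x,v)=\lambda^2x^TP^{(i)}x-(x+v\mathbf 1)^TP^{(i)}(x+v\mathbf 1)+(1+\delta)v(v+2x_i). \tag{13}$$
Expansion yields
$$J_i(x,v)=\delta\big(x_i^2+(x_i+v)^2\big)+\varepsilon\big(\lambda^2\|x\|^2-\|x+v\mathbf 1\|^2\big).$$
The first term is at least $\delta v^2/2$. Since $\lambda>1$, the last bracket is at least $c_1\|x\|^2-c_2v^2$ for some $c_1,c_2>0$. We can thus fix $\varepsilon>0$ so small that every $J_i$ is positive definite.

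Average (13) with weights $\theta_i$ and set $v=-2\theta^Tx$. The last term vanishes, leaving
$$H(\theta)^TP(\theta)H(\theta)\le\lambda^2P(\theta),\qquad P(\theta)=\sum_i\theta_iP^{(i)}.$$
Since $P(\theta)$ is diagonal, $D_iP(\theta)D_i=P(\theta)$. Hence (11) satisfies (3) with $R^{(i)}=I\otimes P^{(i)}$ and with $\lambda^d$ in place of $\lambda$. Lemma 3 and the limit $\lambda\downarrow1$ give $\rho_{\rm M}\le1$.

Finally, $|\det A(\theta)|=1$ on $\Delta$. Constant parameters therefore give $\rho_{\rm M}\ge1$. ∎

**Remark 2.** For a fixed $Z\ge3$, Theorems 1 and 3 place the best constant between $\gamma_{Z,d}$ and $2d+1$. We do not determine its exact value.

## IV. Lyapunov Inequalities with Affine Lyapunov Matrices

In this section $d=1$. The LMI of [1, Theorem 5] asks for $R^{(i)}>0$ and $S\in\mathbf R^{2n\times n}$ such that
$$\begin{bmatrix}\lambda^2R^{(i)}&0\\0&-R^{(i)}\end{bmatrix}+\mathrm{He}\big(S\,[\,A^{(i)}\ \ I\,]\big)>0\qquad(i=1,\dots,Z). \tag{14}$$
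We allow any $\lambda>0$. Evaluation at the vector $(x,-y)$ shows that (14) amounts to positive definiteness of the forms
$$\lambda^2x^TR^{(i)}x-y^TR^{(i)}y+\ell(x,y)^T(y-A^{(i)}x) \tag{15}$$
for a linear map $\ell$ independent of $i$. Averaging with weights $\theta_i$ and setting $y=A(\theta)x$ shows that (14) implies (3).

### A. The Switching Rate Guaranteed by the Inequalities

Although (3) involves only frozen parameters, it restricts every transition between vertices. Write $|x|_i=(x^TR^{(i)}x)^{1/2}$.

**Lemma 5.** If $d=1$ and (3) holds, then
$$|A^{(i)}x|_i\le\lambda|x|_i,\qquad|A^{(i)}x|_j\le\lambda\big(2|x|_i+|x|_j\big) \tag{16}$$
for all $i$, $j$ and $x$.

*Proof.* The first inequality is (3) at a vertex. For the second, we may take $i\ne j$ and $x\ne0$. Put
$$u=|x|_i,\qquad v=|x|_j,\qquad r=\frac u{2(u+v)},\qquad\theta=(1-r)e_i+re_j.$$
Then $x^TR(\theta)x=r(u+v)^2$ and $R(\theta)\ge rR^{(j)}$. Hence (3) gives $|A(\theta)x|_j\le\lambda(u+v)$. By the triangle inequality,
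$$(1-r)|A^{(i)}x|_j\le|A(\theta)x|_j+r|A^{(j)}x|_j\le\lambda(u+v+rv)=\lambda(1-r)(2u+v).\qquad∎$$

**Theorem 4.** Let $d=1$ and $\gamma=\gamma_{Z,1}$, and suppose that (3) holds. Let $\mathcal Z$ be the set of rearrangements of $(1,\gamma,\dots,\gamma^{Z-1})^T$. Then the norm
$$\mathcal N(x)=\max_{z\in\mathcal Z}\sum_jz_j|x|_j$$
satisfies $\mathcal N(A(\theta)x)\le\gamma\lambda\,\mathcal N(x)$ for all $\theta\in\Delta$. In particular,
$$\rho_{\rm J}\le\gamma_{Z,1}\lambda<3\lambda.$$
For every $Z\ge2$, the factor $\gamma_{Z,1}$ is the smallest one independent of $n$, even if (3) is strengthened to (14).

*Proof.* Put $u(x)=(|x|_1,\dots,|x|_Z)^T$. By (12) and (16),
$$u(A^{(i)}x)\le\lambda M_iu(x).$$
Let $z\in\mathcal Z$. By (10), the $i$th entry of $M_i^Tz$ is
$$2\,\mathbf 1^Tz-z_i\le2\,\mathbf 1^Tz-1=\gamma^Z.$$
The other entries are $Z-1$ distinct members of $\{1,\gamma,\dots,\gamma^{Z-1}\}$. In increasing order, they are bounded by $\gamma,\dots,\gamma^{Z-1}$. Thus $M_i^Tz\le\gamma\tilde z$ for some $\tilde z\in\mathcal Z$, and
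$$z^Tu(A^{(i)}x)\le\gamma\lambda\,\tilde z^Tu(x)\le\gamma\lambda\,\mathcal N(x).$$
This proves the norm inequality at the vertices. Convexity extends it to $\Delta$.

For optimality, it suffices to show that (11), with $d=1$, satisfies (14) for every $\lambda>1$. Take $\delta$ and $P^{(i)}$ from the proof of Theorem 3. For $x,y\in\mathbf R^Z$, decompose $y-x=v\mathbf 1+p$ with $\mathbf 1^Tp=0$, and define the linear map
$$\ell_0(x,y)=\frac{(1+\delta)v}{Z}\mathbf 1+\kappa p.$$
Since $y-H(e_i)x=(v+2x_i)\mathbf 1+p$, we have
$$\ell_0(x,y)^T(y-H(e_i)x)=(1+\delta)v(v+2x_i)+\kappa\|p\|^2.$$
Consequently, the form
$$G_i(x,y)=\lambda^2x^TP^{(i)}x-y^TP^{(i)}y+\ell_0(x,y)^T(y-H(e_i)x)$$
reduces to the positive definite form $J_i$ on the subspace $p=0$. It depends on $\kappa$ only through $\kappa\|p\|^2$. By a Schur complement, all the $G_i$ are positive definite for sufficiently large $\kappa$.

For block vectors $x$ and $y$, the sum $\sum_jG_i(D_jx^j,y^{j+1})$ is then positive definite. It has the form (15) for the system (11), with $R^{(i)}=I\otimes P^{(i)}$ and with $\ell$ independent of $i$. ∎

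### B. Conservativeness of the Inequalities

Both $\rho_{\rm J}$ and the infimum of $\lambda$ in (3) are upper bounds on $\rho_{\rm M}$. By Theorem 1, the former is accurate within a factor of $3$. The latter has no such guarantee.

**Theorem 5.** For every power of two $m\ge2$, there is a system with $d=1$ and $n=Z=m^2$ such that $\rho_{\rm M}\le\rho_{\rm J}\le1$, while every solution of (3), and hence of (14), has $\lambda\ge n^{1/4}/3$.

*Proof.* Let $w_1,\dots,w_m\in\{-1,1\}^m$ be the mutually orthogonal columns of a Sylvester–Hadamard matrix, indexed modulo $m$. Regard the state as a matrix $X\in\mathbf R^{m\times m}$. Index the vertices by pairs $(a,b)\in\{1,\dots,m\}^2$, and define the linear maps
$$A^{(a,b)}X=\sum_{l=1}^m(w_{l+b}^TXe_a)\,e_be_l^T.$$
Each output column has at most one nonzero entry, whose modulus is at most $\|Xe_a\|_1$. Thus no vertex increases the norm $\max_l\|Xe_l\|_1$, and $\rho_{\rm J}\le1$.

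Suppose that (3) holds. Choose $i=(a,b)$ and $j=(a',b')$ independently and uniformly. Define $\alpha,\beta>0$ by
$$\alpha^2=E\Big[\frac1m\sum_r|e_re_a^T|_i^2\Big],\qquad\beta^2=E\Big[\frac1{m^2}\sum_{r,s}|e_re_s^T|_i^2\Big].$$
The sums are traces of a quadratic form, taken on the matrices supported in column $a$ and on the whole space, respectively. They can therefore be computed in any orthonormal bases of these spaces.

Consider two choices of a random index $l$: either $l=a'$, or $l$ is uniform and independent of $(i,j)$. Put
$$X=m^{-1/2}w_{l+b}e_a^T,\qquad\text{so that}\qquad A^{(i)}X=\sqrt m\,e_be_l^T.$$
Given $i$, the matrix $X$ is uniform on an orthonormal basis of the matrices supported in column $a$. Given $(j,l)$, it is uniform on an orthonormal basis of the whole space. For both choices of $l$, therefore,
$$E|X|_i^2=\alpha^2,\qquad E|X|_j^2=\beta^2.$$
On the other hand, $E|A^{(i)}X|_j^2$ equals $m\alpha^2$ for the first choice and $m\beta^2$ for the second. Lemma 5 and Minkowski's inequality give
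$$\sqrt m\,\max(\alpha,\beta)\le\lambda(2\alpha+\beta).$$
Hence $\lambda\ge\sqrt m/3=n^{1/4}/3$. ∎

## V. Selected Applications

### A. Destabilization by a Martingale

Lemma 2 and Theorems 1 and 2 turn a sufficiently unstable switching sequence into a certificate of stochastic instability.

**Corollary 1.** Let Assumption 2 hold. Put $c=2d+1$, or $c=d+\sqrt{d^2+1}$ when $Z=2$. If some product $A(\sigma_N)\cdots A(\sigma_1)$ with $N\ge1$ and $\sigma_k\in\Delta$ has spectral radius at least $c^N$, then (1) is not robustly stable.

For example, take the following multiple of a well-known nilpotent pencil (see [16]):
$$A(\theta)=3\begin{bmatrix}0&\theta_2&0\\\theta_1&0&-\theta_2\\0&\theta_1&0\end{bmatrix}.$$
Here $A(\theta)^3=0$ for every $\theta$. Every martingale in $\Delta$ converges a.s., so products of three consecutive coefficient matrices tend to zero. The state thus decays a.s. faster than any exponential.

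Nevertheless, $A^{(2)}A^{(1)}e_1=9e_1$, and Theorem 2 gives $\rho_{\rm M}\ge3(\sqrt2-1)>1$. By Lemma 2, the second moment fails to decay exponentially for some martingale. The example also shows that no multiple of the largest frozen spectral radius bounds $\rho_{\rm M}$.

### B. State Feedback

Let $A(\theta)$ and $B(\theta)$ be affine, and apply the feedback $u_k=K(\xi_k)x_k$ to
$$x_{k+1}=A(\xi_k)x_k+B(\xi_k)u_k.$$
If $K$ is a polynomial of degree at most $g$, the closed loop satisfies Assumption 2 with $d=g+1$. Theorem 1 gives the following comparison of designs.

**Corollary 2.** For every nonempty family $\mathcal K$ of polynomial gains of degree at most $g$, the closed-loop rates satisfy
$$\inf_{K\in\mathcal K}\rho_{\rm M}\le\inf_{K\in\mathcal K}\rho_{\rm J}\le(2g+3)\inf_{K\in\mathcal K}\rho_{\rm M}.$$
Moreover, every $K\in\mathcal K$ achieving $\rho_{\rm M}<1/(2g+3)$ stabilizes the system under arbitrary parameter variation.

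## VI. Conclusion

For polynomial parameter dependence of degree at most $d$, the joint spectral radius exceeds the worst-case martingale rate by a factor of at most $2d+1$. This is the best universal factor, and for a scalar parameter the best factor is $d+\sqrt{d^2+1}$. For matrix polytopes, the LMI of [1] with rate $\lambda$ guarantees the switching rate $\gamma_{Z,1}\lambda$, and this factor is optimal for every $Z$. The same LMI can overestimate the martingale rate by a factor of at least $n^{1/4}/3$. It remains open whether $\rho_{\rm J}\le\gamma_{Z,d}\,\rho_{\rm M}$ holds for $Z\ge3$.
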